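# The Cost of Verifying Parabolic Second-Order Optimality Conditions for Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines how far the verification of the parabolic second-order sufficient condition for bilevel problems can be simplified. The setting is that of Khatana and Panda: there are no upper-level constraints, and the lower-level problem is convex and $C^3$ and satisfies MFCQ, constant rank and the strong second-order condition. Their test ranges over as many as $4^q$ subproblems, where $q$ is the number of active lower-level constraints. We show that $2^q$ subproblems suffice, and that in general none of them can be omitted, even with two upper-level variables.

For rational data and at most $(\log_2q)^2$ upper-level variables, the condition can be decided in time $2^{q+o(q)}$ times a polynomial in the input length. We prove that no algorithm improves the base $2$ unless MAX-3-SAT can be solved exponentially faster than by exhaustive search. When the assumptions are given as a promise, verification is polynomial for one upper-level variable, coNP-complete for each fixed number of at least two, and complete for the universal theory of the reals when their number is unrestricted.

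**Keywords:** Bilevel programming, Parabolic directional derivatives, Second-order optimality conditions, Computational complexity

**MSC Classification:** 90C31, 90C46, 90C60, 68Q17

## 1 Introduction

In a bilevel problem, a leader chooses $y\in\mathbb R^m$ and a follower responds with a solution $x\in\mathbb R^n$ of a parametric program. We consider

$$(BOP):\quad \min_{x,y}F(x,y)\quad\text{s.t. } x\text{ solves }(LP_y):\ \min_x f(x,y)\ \text{ s.t. } g(x,y)\le0,$$

where $g$ has $q$ components. Under the assumptions of Section 2, the response $x(y)$ is locally unique and piecewise smooth. Thus BOP reduces to minimizing $\tilde F(y):=F(x(y),y)$.

First-order conditions for this formulation go back to Dempe [2], and Ralph and Dempe [3] showed how to compute the required derivative. Liu et al. [5] obtained no-gap second-order conditions along parabolic paths. Benko et al. [6] treat generalized equation constraints. Khatana and Panda [1] made the parabolic conditions explicit for non-unique multipliers. Their Theorem 5.2 uses one quadratically constrained subproblem for each extreme multiplier and each admissible triple of nested index sets. For $q$ independent constraints with zero multipliers, there are $4^q$ triples. We ask how much of this work is unavoidable.

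Checking local optimality is hard for quadratic programs (Murty and Kabadi [7]) and for linear bilevel programs (Vicente et al. [8]). Those reductions use a growing number of decision variables. Sugishita and Carvalho [9] proved that linear bilevel programs with one leader variable are NP-hard to solve globally, although a local solution can be found in polynomial time; see also [10]. Exponentially long sequences of active sets are classical (Fathi [11], Murty [12]), but they restrict only methods that visit those sets. To our knowledge, no earlier work gives a matching exponential lower bound for arbitrary algorithms that verify the second-order condition.

The main result, Theorem 5.1, gives such a bound under a standard hypothesis. We reduce the test to $2^q$ subproblems. We then show that, with $m\le(\log_2q)^2$, a running time with any smaller base would give a smaller base than $2$ for MAX-3-SAT. Such an improvement exists for MAX-2-SAT (Williams [13]). Its impossibility for MAX-3-SAT is a common hypothesis in fine-grained complexity (Lincoln et al. [14]). The reduction spends $1+o(1)$ constraints per Boolean variable and none on clauses. The clauses are stored in the third derivatives of $f$, whose use is named in [1] as a limitation.

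We also obtain the following classification.

| Leader variables | Complexity of verification |
|---|---|
| $m=1$ | polynomial (Theorem 3.3) |
| fixed $m\ge2$ | coNP-complete (Theorem 4.1) |
| unrestricted | $\forall\mathbb R$-complete, even for $n=1$ (Theorem 4.2) |

Some hardness for $m=2$ is to be expected from [9], where one scalar also encodes a truth assignment. Theorem 4.1 shows that hardness persists when the first-order test is trivial and the follower's Hessian is almost the identity.

Several tools are borrowed. Decomposition by active sets is standard (Luo et al. [15]). Lemma 4.1 adapts the quadratic programming form of a complementarity problem (Cottle et al. [16]). Iterated folding is used as in Telgarsky [17], and the blocks in Section 5 are of the Klee–Minty type found in [11, 12].

Section 2 fixes the setting and Section 3 proves the upper bounds. Section 4 treats the dependence on $m$, and Section 5 the dependence on $q$.

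## 2 Preliminaries

### 2.1 Basic notations and assumptions

Let $x^*$ solve $LP_{y^*}$. Inactive constraints have no local effect, so we assume $g(x^*,y^*)=0$. Derivatives written without an argument are taken at the reference point.

- $a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$. These operations and $|\cdot|$ act componentwise, and $\mathbf 1$ is the vector of ones.
- $L(x,y,\mu):=f(x,y)+\mu^Tg(x,y)$.
- $M:=\{\mu\ge0:\nabla_xL(x^*,y^*,\mu)=0\}$ and $J(\mu):=\{i:\mu_i>0\}$.
- For a locally Lipschitz map $h$, the directional and parabolic derivatives are defined by
$$h(y^*+\alpha d+\alpha^2w)=h(y^*)+\alpha h'(d)+\alpha^2h''(d,w)+o(\alpha^2),\qquad\alpha\downarrow0.$$
If $h\in C^2$, then $h''(d,w)=\nabla h\,w+\frac12d^T\nabla^2h\,d$.

Throughout, $F\in C^2$, and the assumptions of [1] hold.

**($\mathcal H$1)** $f,g\in C^3$ near $(x^*,y^*)$.

**($\mathcal H$2)** (MFCQ) Some $\zeta$ satisfies $\nabla_xg_i\,\zeta<0$ for all $i$.

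**($\mathcal H$3)** For every $\mu\in M$, the matrix $\nabla^2_{xx}L(x^*,y^*,\mu)$ is positive definite on $\{\zeta:\nabla_xg_i\,\zeta=0,\ i\in J(\mu)\}$.

**($\mathcal H$4)** Every subfamily of the gradients $\nabla_xg_i$ has constant rank near $(x^*,y^*)$.

**($\mathcal H$5)** $LP_y$ is convex for $y$ near $y^*$.

**Definition 2.1** A direction $d$ is *critical* if $\tilde F'(d)=0$. Put
$$v:=\inf\{\tilde F''(d,w):\ \|d\|=1,\ \tilde F'(d)=0,\ w\in\mathbb R^m\},$$
with $\inf\emptyset=+\infty$. The *second-order sufficient condition* (SOSC) holds if $\tilde F'(d)\ge0$ for all $d$ and $v>0$.

SOSC is equivalent to quadratic growth of $\tilde F$ at $y^*$ [5]. It is the condition that the subproblems of [1, Theorem 5.2] are designed to check.

**Definition 2.2** The problem VERIFY asks whether SOSC holds. Its input lists the derivatives at $(x^*,y^*)$ of $f,g$ up to order three and of $F$ up to order two. These are rational numbers of total bit length $\Lambda$. It is promised that they come from a problem satisfying $\mathcal H1$–$\mathcal H5$.

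All complexity statements refer to this promise problem. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements.

### 2.2 Prerequisites

Let $S^1(d):=\operatorname{argmax}_{\mu\in M}\mu^T\nabla_yg\,d$. This is a nonempty polytope by $\mathcal H2$.

**Theorem 2.1** *Suppose $\mathcal H1$–$\mathcal H5$ hold.*

*(i) (Kojima [4], Ralph and Dempe [3]) For $y$ near $y^*$, the solution $x(y)$ is the only KKT point of $LP_y$ near $x^*$, and $x(\cdot)$ is Lipschitz.*

*(ii) ([3, Theorem 2]) For every $\mu\in S^1(d)$, the derivative $x'(d)$ is the unique solution of*
$$QP_\mu(d):\quad\min_\zeta\ \tfrac12\zeta^T\nabla^2_{xx}L\,\zeta+\zeta^T\nabla^2_{xy}L\,d$$
*subject to $\nabla_xg_i\,\zeta+\nabla_yg_i\,d\le0$ for all $i$, with equality for $i\in J(\mu)$.*

*(iii) ([5], [1, Theorem 3.2]) The derivatives $x''(d,w)$ and $\tilde F''(d,w)$ exist for all $d,w$.*

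We use two algorithmic facts. Rational linear and convex quadratic programs can be solved exactly in polynomial time [18]. Real solvability of $s$ polynomial equations and inequalities of degree at most two in $k$ variables can be decided in time $(2s)^{O(k)}$ times a polynomial in the bit length (Renegar [19]).

**Lemma 2.1** *For $\hat\mu\ge0$, define the residual*
$$\varrho:=\|\nabla_xL(\hat x,y,\hat\mu)\|+\sum_{\hat\mu_i>0}|g_i(\hat x,y)|+\sum_{\hat\mu_i=0}g_i(\hat x,y)^+.$$
*There is a constant $c$ such that $\|\hat x-x(y)\|\le c\varrho$ whenever $(\hat x,y)$ is near $(x^*,y^*)$ and $\varrho$ is small.*

*Proof* The problem $\min\{f(x,y)-a^Tx:g(x,y)\le b\}$, with parameter $(y,a,b)$, satisfies $\mathcal H1$–$\mathcal H5$ at $(y^*,0,0)$. Take $a=\nabla_xL(\hat x,y,\hat\mu)^T$. Take $b_i=g_i(\hat x,y)$ if $\hat\mu_i>0$, and $b_i=g_i(\hat x,y)^+$ otherwise. Then $\hat x$ is a KKT point. Apply Theorem 2.1(i) to the parameters $(y,a,b)$ and $(y,0,0)$. □

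## 3 Upper bounds for verifying the second-order condition

Let $\mathcal B$ be the family of sets $I\subseteq\{1,\dots,q\}$ such that $(\nabla_xg_i)_{i\in I}$ is linearly independent and $J(\mu)\subseteq I$ for some $\mu\in M$. This multiplier is unique, and we denote it by $\mu^I$.

For $I\in\mathcal B$, consider the equations
$$\nabla_xL=0,\qquad g_i=0\ \ (i\in I),\qquad\mu_i=0\ \ (i\notin I).$$
By $\mathcal H3$ and the implicit function theorem, they have a locally unique $C^2$ solution $(x_I(y),\mu_I(y))$ through $(x^*,\mu^I)$. Put $F_I(y):=F(x_I(y),y)$ and
$$c_{I,i}(y):=\begin{cases}g_i(x_I(y),y),&i\notin I,\\-\mu_{I,i}(y),&i\in I\setminus J(\mu^I).\end{cases}$$
Each $c_{I,i}$ vanishes at $y^*$. By linear algebra, one can test whether $I\in\mathcal B$ and compute the first two derivatives of these functions at $y^*$ in polynomial time. Define
$$\mathcal K_I:=\{d:c'_{I,i}(d)\le0\ \forall i\},\qquad\mathcal T_I:=\{(d,w):d\in\mathcal K_I,\ c''_{I,i}(d,w)\le0\ \forall i\}.$$

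**Lemma 3.1**

*(a) If $d\in\mathcal K_I$, then $x'(d)=x_I'(d)$. If $(d,w)\in\mathcal T_I$, then also $x''(d,w)=x_I''(d,w)$.*

*(b) For every $(d,w)$, there are $I\in\mathcal B$ and $\lambda\ge0$ such that $x'(d)=x_I'(d)$, $x''(d,w)=x_I''(d,w)$ and $(d,w+\lambda d)\in\mathcal T_I$.*

*Proof* (a) Lemma 2.1, applied with $\hat x=x_I(y)$ and $\hat\mu=\mu_I(y)^+$, gives
$$\|x(y)-x_I(y)\|=O\Big(\sum_ic_{I,i}(y)^+\Big).$$
Along $y^*+\alpha d+\alpha^2w$, the right side is $o(\alpha)$ in the first case and $o(\alpha^2)$ in the second.

(b) Let $y^k=y^*+\alpha_kd+\alpha_k^2w$ with $\alpha_k\downarrow0$. At $x(y^k)$, choose a multiplier whose support indexes linearly independent gradients. Along a subsequence, the support is a fixed set $I$. By $\mathcal H4$, these gradients are also independent at $(x^*,y^*)$. Hence the multipliers converge, and $I\in\mathcal B$.

Local uniqueness gives $x(y^k)=x_I(y^k)$ and $c_{I,i}(y^k)\le0$ for large $k$. The derivatives of $x$ and $x_I$ therefore agree. Moreover, for each $i$, either $c'_{I,i}(d)<0$, or $c'_{I,i}(d)=0$ and $c''_{I,i}(d,w)\le0$. Every $C^2$ function $h$ satisfies
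$$h''(d,w+\lambda d)=h''(d,w)+\lambda h'(d),\tag{1}$$
so any sufficiently large $\lambda$ works. □

For $I\in\mathcal B$, consider the single quadratically constrained problem
$$v_I:=\inf\{F_I''(d,w):\ (d,w)\in\mathcal T_I,\ F_I'(d)=0,\ \|d\|=1\}.\tag{2}$$

**Theorem 3.1** *Suppose $\mathcal H1$–$\mathcal H5$ hold. Then $\tilde F'\ge0$ everywhere if and only if $F_I'\ge0$ on $\mathcal K_I$ for all $I\in\mathcal B$. Moreover,*
$$v=\min_{I\in\mathcal B}v_I,$$
*and every finite $v_I$ is attained.*

*Proof* The first assertion follows from Lemma 3.1, and part (a) gives $v\le v_I$. Let $d$ be a critical unit direction and let $w$ be arbitrary. With $I,\lambda$ from part (b), the pair $(d,w+\lambda d)$ is feasible in (2). By (1), its value is $\tilde F''(d,w)$. Hence $\min_Iv_I\le v$.

For fixed $d$, problem (2) is a linear program in $w$. Its matrix and cost vector do not depend on $d$, while its right side and additive constant are continuous in $d$. The feasible directions $d$ therefore form a compact set. On this set the optimal value is either continuous or identically $-\infty$. This proves attainment. □

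**Remark 3.1** When $\tilde F'\ge0$, problem (2) is the subproblem $P'(\mu^I,\mathcal I)$ of [1] for the triple $\mathcal I=(I,\{1,\dots,q\},J(\mu^I))$. All other triples can thus be dropped, together with the consistency requirement on their optimal solutions. At most $2^q$ subproblems remain.

**Theorem 3.2** *VERIFY can be solved in time $2^q(q+2)^{O(m)}\Lambda^{O(1)}$. It belongs to $\forall\mathbb R$, and to coNP for each fixed $m$.*

*Proof* By Theorem 3.1, SOSC fails exactly when, for some $I\in\mathcal B$, one of the following systems is solvable:

- $d\in\mathcal K_I$ and $F_I'(d)<0$;
- $(d,w)\in\mathcal T_I$, $F_I'(d)=0$, $\|d\|^2=1$ and $F_I''(d,w)\le0$.

Each system has at most $2m$ variables and $2q+3$ conditions of degree at most two. Enumerating $I$ and applying [19] gives the time bound. Guessing $I$ places failure in $\exists\mathbb R$, and in NP when $m$ is fixed. □

For a single pair $(d,w)$, no enumeration is needed. The following procedure is that of [1, Section 4], with one more linear program.

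**Theorem 3.3** *Under $\mathcal H1$–$\mathcal H5$, the derivatives $x'(d)$ and $x''(d,w)$ can be computed from three linear programs and two convex quadratic programs. In particular, VERIFY is solvable in polynomial time when $m=1$.*

*Proof* Find $\bar\mu\in S^1(d)$ and solve $QP_{\bar\mu}(d)$ to get $x_1=x'(d)$. Put
$$d_z=(x_1,d),\qquad A=\{i:\nabla g_i\,d_z=0\},\qquad a_i=\nabla_xg_i,\qquad\beta_i=\tfrac12d_z^T\nabla^2g_i\,d_z+\nabla_yg_i\,w.$$
For $\mu\in M$, we have $\mu^T\nabla_yg\,d=\nabla_xf\,x_1+\sum_i\mu_i\nabla g_i\,d_z$. The last sum is nonpositive and vanishes for $\bar\mu$. Thus $S^1(d)=\{\mu\in M:J(\mu)\subseteq A\}$.

Let $\mu^0$ maximize $\beta^T\mu$ over $S^1(d)$. By linear programming duality, the system
$$a_i\zeta+\beta_i\le0\quad(i\in A),\qquad a_i\zeta+\beta_i=0\quad(i\in J)\tag{3}$$
is solvable for $J=J(\mu^0)$.

Next, maximize $\beta^T\nu$ over the multipliers $\nu$ of $QP_{\mu^0}(d)$ at $x_1$. These vanish outside $A$, are nonnegative outside $J(\mu^0)$, and have a prescribed value of $\sum_i\nu_ia_i$. This linear program is feasible by Theorem 2.1(ii). Its dual constraints are (3) with $J=J(\mu^0)$, so it has a solution $\mu^1$. By complementary slackness, (3) is also solvable for $J=J(\mu^0)\cup J(\mu^1)$. Fix this $J$.

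Write $y(\alpha)=y^*+\alpha d+\alpha^2w$, and let $r$ be the coefficient of $\alpha^2$ in $\nabla_xL(x^*+\alpha x_1,y(\alpha),\mu^0+\alpha\mu^1)^T$. Minimize
$$\tfrac12\zeta^T\nabla^2_{xx}L(x^*,y^*,\mu^0)\zeta+r^T\zeta$$
subject to (3). By $\mathcal H3$, the objective is strongly convex on the affine set defined by the equations. Let $x_2$ be the solution and $\mu^2$ a multiplier, extended by zero outside $A$.

Set $\hat x=x^*+\alpha x_1+\alpha^2x_2$ and $\hat\mu=\mu^0+\alpha\mu^1+\alpha^2\mu^2$. The first nonzero coefficient of each $\hat\mu_i$ is positive, so $\hat\mu\ge0$ for small $\alpha$. The three stationarity equations give $\nabla_xL(\hat x,y(\alpha),\hat\mu)=o(\alpha^2)$.

For $i\notin A$, we have $\hat\mu_i=0$ and $g_i(\hat x,y(\alpha))<0$. For $i\in A$,
$$g_i(\hat x,y(\alpha))=\alpha^2(a_ix_2+\beta_i)+o(\alpha^2),$$
where the coefficient is nonpositive and vanishes unless $\hat\mu_i\equiv0$. The residual of Lemma 2.1 is therefore $o(\alpha^2)$, and $x''(d,w)=x_2$.

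If $m=1$, then $d=\pm1$ and $w=\lambda d$. The substitution $\alpha\mapsto\alpha+\lambda\alpha^2$ gives $\tilde F''(d,w)=\tilde F''(d,0)$ for critical $d$. Two runs of the procedure thus decide SOSC. □

**Example 3.1** Theorem 4.1(2) of [1] allows any vertex in place of $\mu^1$, but a selection is necessary. Consider
$$\min_x\ \tfrac12(x-2y)^2\quad\text{s.t. }x-y-y^2\le0,\quad x-y+y^2\le0$$
at the origin, with $d=1$ and $w=0$. Here $M=\{0\}$, $x_1=1$ and $\beta=(-1,1)$. The vertex multipliers of $QP_0(1)$ are $(1,0)$ and $(0,1)$. The first turns (3) into the inconsistent system $\zeta=1$, $\zeta\le-1$. The additional linear program selects the second, which gives the correct value $x_2=-1$.

## 4 Lower bounds in terms of the number of leader variables

Define
$$\psi(a,\bar a,\ell):=a\bar a+\tfrac12(a-\bar a-\ell)^2=\tfrac12(a^2+\bar a^2)-(a-\bar a)\ell+\tfrac12\ell^2.\tag{4}$$
For $a,\bar a\ge0$, this function is nonnegative, and it vanishes only at $(a,\bar a)=(\ell^+,\ell^-)$.

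**Lemma 4.1** *Let $x$ consist of pairs $(a_k,\bar a_k)$, and let $\ell(x,y)=Ax+b(y)$, where $b$ is polynomial and $b(0)=0$. Suppose that row $k$ of $A$ involves only earlier pairs and that $\|A\|<1/4$. Then the problem*
$$\min_{x\ge0}\ f(x,y):=\sum_k\psi(a_k,\bar a_k,\ell_k(x,y))$$
*has the unique solution given recursively by $(a_k,\bar a_k)=(\ell_k^+,\ell_k^-)$. It satisfies $\mathcal H1$–$\mathcal H5$ at the origin, and $\|\nabla^2_{xx}f-\mathrm{Id}\|\le4\|A\|$.*

*Proof* The recursion gives the only feasible zero of $f$, and $f\ge0$ on the feasible set. Let $Px=(a_k-\bar a_k)_k$, so that $\|P\|=\sqrt2$. By (4),
$$\nabla^2_{xx}f=\mathrm{Id}-P^TA-A^TP+A^TA.$$
This gives the estimate and strong convexity. The constraint gradients are constant and linearly independent. □

We specify such a problem by listing the quantities $\ell_k$, called *units*. A unit may depend linearly on the positive and negative parts of earlier units, and hence on their absolute values.

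**Theorem 4.1** *Fix $\varepsilon\in(0,1)$. VERIFY is coNP-hard for $m=2$, even if the lower-level constraints are $x\ge0$, the function $f$ is quadratic in $x$, and $\|\nabla^2_{xx}f-\mathrm{Id}\|\le\varepsilon$. Either of the following restrictions can be added.*

*(i) All input entries lie in a finite set depending only on $\varepsilon$, the derivative $\tilde F'$ vanishes identically, and $v\in\{-1,1\}$.*

*(ii) $\tilde F'(d)$ is a positive multiple of $|d_2|$, so that $\pm(1,0)$ are the only critical unit directions.*

*Moreover, VERIFY is coNP-complete for every fixed $m\ge2$.*

*Proof* Satisfiability is NP-complete for 3-CNF formulas in which each variable occurs at most four times (Tovey [20]). Take such a formula with $N$ variables and $K$ clauses, and fix a rational $\eta\in(0,\varepsilon/32]$. For inputs $\sigma,\rho$, introduce the units
$$t_1=\sigma,\qquad r_1=\rho,\qquad t_{i+1}=\eta t_i^+,\qquad r_{i+1}=\eta(t_i^+-3|r_i|)\qquad(1\le i<N).$$
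Let $C_j$ be the sum over the literals of clause $j$, where variable $i$ contributes $r_i^+$ and its negation contributes $r_i^-$. Add the units
$$h_0=\eta(t_1^+-|r_1|),\qquad e_j=\eta(h_{j-1}^+-C_j),\qquad h_j=\eta(\eta h_{j-1}^+-e_j^+)\qquad(1\le j\le K).$$
At the solution, $h_j=\eta^2\min\{h_{j-1}^+,C_j\}$. The function $\Theta(\sigma,\rho):=\eta h_K^+$ is continuous and positively homogeneous, and $0\le\Theta\le\sigma^+$.

If $\Theta>0$ at some point, then every $C_j$ is positive there. Declaring variable $i$ true when $r_i>0$ then satisfies the formula.

Conversely, let $s\in\{\pm1\}^N$ be a satisfying assignment, with $+1$ meaning true. Put $\rho_N=s_N/2$ and $\rho_i=s_i(1-\rho_{i+1})/3$. Then $\rho_i$ has sign $s_i$, and $1/6\le|\rho_i|\le1/2$. The input $(1,\rho_1)$ produces $r_i=\eta^{i-1}\rho_i$. Hence $h_0$ and all $C_j$ are at least $\eta^N/6$, and
$$\Theta(1,\rho_1)\ge2c,\qquad c:=\eta^{N+2K+1}/12.\tag{5}$$
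Thus $\Theta\equiv0$ exactly when the formula is unsatisfiable.

In both constructions below, the absolute row and column sums of $A$ are at most $8\eta$. So $\|A\|\le8\eta$, and Lemma 4.1 gives the required Hessian bound.

(i) Take $(\sigma,\rho)=(y_1,y_2)$, add the unit $u=\eta h_K^+-\|y\|^2$, and put $F=2u^--\|y\|^2$. Then
$$\tilde F(y)=2\big(\|y\|^2-\Theta(y_1,y_2)\big)^+-\|y\|^2.$$
Since $|\tilde F(y)|\le\|y\|^2$, we have $\tilde F'\equiv0$ and $v\ge-1$. If the formula is unsatisfiable, then $\tilde F=\|y\|^2$ and $v=1$. Otherwise $\Theta(d)>0$ for some unit vector $d$. Then $\tilde F(\alpha d)=-\alpha^2$ for small $\alpha>0$, and $v=-1$.

Each variable enters a bounded number of units, with weights from a fixed finite set. The input entries therefore lie in a fixed finite set as well.

(ii) Take $(\sigma,\rho)=(y_1^2,y_2)$ and $F=h_0^--\eta h_K^++cy_1^2$. Then
$$\tilde F(y)=\eta(|y_2|-y_1^2)^+-\Theta(y_1^2,y_2)+cy_1^2.$$
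Hence $\tilde F'(d)=\eta|d_2|$, and for $d=\pm(1,0)$,
$$\tilde F''(d,w)=\eta(|w_2|-1)^+-\Theta(1,w_2)+c.$$
If the formula is unsatisfiable, then $v=c$. Otherwise $v\le-c$ by (5).

Construction (i) works unchanged for $y\in\mathbb R^m$ with $m\ge2$. Theorem 3.2 gives membership in coNP. □

**Remark 4.1** By (i), approximating $v$ with absolute error less than $1$ is NP-hard. By (ii), minimizing over $w$ is hard even for one known critical direction. For a smooth nonlinear program, that minimization is a linear program.

For unrestricted $m$, non-unique multipliers give a direct reduction with a scalar follower.

**Theorem 4.2** *VERIFY is $\forall\mathbb R$-complete, even when $n=1$ and $F(x,y)=x$.*

*Proof* Deciding whether rational quadratic polynomials in $\hat y$ have a common zero in the closed unit ball is $\exists\mathbb R$-complete (Schaefer [21]). Homogenize them with a variable $y_0$, and add the form $y_0^2-\|\hat y\|^2-\bar y^2$ with a further variable $\bar y$. The resulting quadratic forms $Q_i(y)$ have a common nonzero root exactly when the original instance is solvable.

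The lower-level problem
$$\min_x\ \tfrac12(x+1)^2\quad\text{s.t. }\pm Q_i(y)-x\le0\ \text{ for all }i$$
satisfies $\mathcal H1$–$\mathcal H5$ at the origin, and $x(y)=\max_i|Q_i(y)|$. Thus $\tilde F'\equiv0$ and $v=\min_{\|d\|=1}\max_i|Q_i(d)|$. So SOSC holds exactly when there is no common nonzero root. Membership follows from Theorem 3.2. □

## 5 Optimality of the exponential base

Section 4 spends several constraints on each variable and each clause, so it cannot identify the base. We now construct a lower-level problem with one constraint per Boolean variable.

Divide $\{1,\dots,N\}$ into $B$ blocks of length at most $b$. Let $l(i)$ be the block of $i$, and let $\nu_i\in\{1,\dots,b\}$ be its position in that block. Fix an integer $R\ge160$ and put $D_i=R^{-\nu_i}$. For $i,j$ in the same block, define
$$G_{ij}=8\min\{\nu_i,\nu_j\},\qquad E_{ij}=-8(\nu_j-\nu_i)^+R^{-(\nu_j-\nu_i)}.$$
All other entries of $G$ and $E$ are zero.

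On one block, $u^TGu=8\sum_kU_k^2$, where $U_k=\sum_{\nu_i\ge k}u_i$. The entries of $u$ are differences of consecutive $U_k$, so $\|u\|^2\le4\sum_kU_k^2$. Hence $G\succeq2\,\mathrm{Id}$. The absolute row and column sums of $E$ are at most $8R/(R-1)^2\le9/R$.

The leader's variable is $y=(t,\theta_1,\dots,\theta_B)$. Given a cubic form $C(u,t)$, the follower minimizes
$$f_0=\tfrac12u^TGu+\sum_i(D_it-\theta_{l(i)})u_i+\|z-u\|^2-\tfrac12\|u\|^2+C(u,t)+\omega\|u\|^4\tag{6}$$
over $u\in\mathbb R^N$ and $z\in\mathbb R^N_+$.

Choose $c_0\ge0$ with $\|\nabla^2_{uu}C\|\le c_0(\|u\|+|t|)$, and set $\omega=c_0^2/4$. The Hessian of the quartic term is at least $4\omega\|u\|^2\,\mathrm{Id}$, and $c_0\|u\|\le\frac14+4\omega\|u\|^2$. Thus, for $c_0|t|\le1/4$, the Hessian form of $f_0$ in $(u,z)$ is everywhere at least
$$\tfrac12\|\delta u\|^2+2\|\delta z-\delta u\|^2.\tag{7}$$
The origin solves the problem for $y=0$, and $\mathcal H1$–$\mathcal H5$ hold there.

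At the solution, $z=u^+$. Stationarity in $u$ then reads
$$|u_i|=(Gu)_i+D_it-\theta_{l(i)}+\partial_{u_i}C+O(\|u\|^3).\tag{8}$$
Introduce the linear forms $\xi_i,\tau_l$ and the quadratic forms $\Gamma_i$ by
$$\xi_i=\frac{u_i}{D_i},\qquad\tau_l=\theta_l-8\sum_{l(j)=l}\nu_ju_j,\qquad\Gamma_i(\xi,t)=\frac{\partial_{u_i}C}{D_i}.$$
Dividing (8) by $D_i$ gives
$$|\xi_i|=(E\xi)_i+t-\tau_{l(i)}/D_i+\Gamma_i(\xi,t)+O(\|u\|^3).\tag{9}$$
We regard $u,\xi,\tau$ as functions of $y$ through the solution.

For $s\in\{\pm1\}^N$ and $S=\operatorname{diag}(s)$, put
$$\xi^s=(S-E)^{-1}\mathbf 1,\qquad p^s=(S-E)^{-T}\mathbf 1,\qquad\varphi(s)=\mathbf 1^T\xi^s=\mathbf 1^Tp^s.$$
Let $d^s$ be the direction with $t$-component $1$ and $\theta_l$-component $8\sum_{l(j)=l}\nu_jD_j\xi_j^s$.

**Lemma 5.1**

*(a) Both $\|\xi^s-s\|_\infty$ and $\|p^s-s\|_\infty$ are at most $10/R$. Moreover, $\varphi(s)\in R^{-b}\mathbb Z\cap[-2N,2N]$.*

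*(b) A nonzero direction $d$ satisfies $\tau'(d)=0$ if and only if it is a positive multiple of some $d^s$. Also, $\xi'(d^s)=\xi^s$.*

*(c) The parabolic derivatives at $(d^s,w)$ satisfy*
$$\mathbf 1^T\xi''=\varphi(s)w_t+(p^s)^T\Gamma(\xi^s,1)-\sum_ip_i^s\,\tau''_{l(i)}/D_i.\tag{10}$$
*For each $s$, some $w$ gives $\tau''=0$.*

*Proof* (a) We have $\xi^s=s+SE\xi^s$ and $p^s=s+SE^Tp^s$. Both distances are therefore at most $(9/R)/(1-9/R)\le10/R$. Backward induction on the position in each block gives $\xi_i^s\in R^{-(b-\nu_i)}\mathbb Z$. The claim about $\varphi(s)$ follows.

(b) If $\tau'(d)=0$, the first-order terms of (9) give $|\xi'|=E\xi'+d_t\mathbf 1$. Hence $(1-9/R)\|\xi'\|_\infty\le d_t$. If $d_t\le0$, then $\xi'=0$ and $d_t=0$, and the definition of $\tau$ forces $d=0$. We may therefore scale to $d_t=1$. Then $\|\xi'\|_\infty\le2$, so $|\xi_i'|\ge1-18/R>0$. With $s$ the sign vector of $\xi'$, we get $\xi'=\xi^s$ and $d=d^s$.

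Conversely, the first-order part of (8) has at most one solution $u'$, because $u\mapsto Gu-|u|$ is strongly monotone. By (a), $|\xi^s|=S\xi^s=E\xi^s+\mathbf 1$. So $u_i'=D_i\xi_i^s$ is that solution for $d=d^s$, and it gives $\tau'=0$.

(c) Along $\alpha d^s+\alpha^2w$, we have $|\xi|=S\xi$ for small $\alpha>0$. The second-order terms of (9) give
$$\big((S-E)\xi''\big)_i=w_t-\tau''_{l(i)}/D_i+\Gamma_i(\xi^s,1).\tag{11}$$
Multiplying by $p_i^s$ and summing proves (10).

Now fix $w_t=0$. Since $S-G$ is invertible, (8) shows that $w_\theta\mapsto\tau''$ is an affine map from $\mathbb R^B$ to itself. It is injective: $\tau''$ determines $\xi''$ by (11), and these two determine $w_\theta$ by the definition of $\tau$. Hence it is onto. □

We first record an unconditional consequence.

**Proposition 5.1** *For every $q\ge1$, there is a strongly convex quadratic lower-level problem with $m=2$ and $|\mathcal B|=2^q$ that has the following property. For each $I\in\mathcal B$, some quadratic $F$ has $\tilde F'\equiv0$, $v_I=0$, and $v_{I'}>0$ for all $I'\ne I$. Omitting subproblem $I$ would therefore wrongly certify SOSC.*

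*Proof* Take $N=q$, $B=1$, $C=0$ and $\omega=0$. Every index set belongs to $\mathcal B$. Given $I$, let $s_i=-1$ exactly for $i\in I$, and put $F=\tau_1^2+\|\xi-t\xi^s\|^2$.

Then $\tilde F'\equiv0$ and $\tilde F''(d,w)=F(x'(d),d)\ge0$. By Lemma 5.1(b), this vanishes for $d\neq0$ exactly when $d$ is a positive multiple of $d^s$. Thus $v=0$.

If $v_{I'}=0$, attainment gives $d^s\in\mathcal K_{I'}$, so $x_{I'}'(d^s)=x'(d^s)$. On the branch $x_{I'}$, we have $z_i=0$ for $i\in I'$ and $z_i=u_i$ otherwise. Since $z'=(u')^+$ and $u'$ has sign vector $s$, it follows that $I'=I$. Theorem 3.1 completes the proof. □

The next theorem applies to arbitrary algorithms. Its key is the term $(p^s)^T\Gamma(\xi^s,1)$ in (10). Both $p^s$ and $\xi^s$ approximate $s$, so a second-order derivative can evaluate a polynomial of degree three in $s$.

**Theorem 5.1** *On instances with $m\le(\log_2q)^2$, VERIFY can be solved in time $2^{q+o(q)}\Lambda^{O(1)}$.*

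*Suppose that, for some $\delta\in(0,1)$, it can be solved on these instances in time $(2-\delta)^q\Lambda^{O(1)}$. Then MAX-3-SAT with $N$ variables and distinct clauses can be solved in time $(2-\delta)^N2^{o(N)}$. The same conclusion holds if the algorithm only handles strongly convex lower-level objectives with nonnegativity constraints on some of the variables.*

*Proof* The upper bound follows from Theorem 3.2. For the reduction, take a formula with $N$ variables, where $N$ is large, and with $1\le K=O(N^3)$ clauses.

**Step 1: Encoding the formula.** For $k\in\{0,\dots,K\}$, let $P(s)$ be the number of clauses violated by $s\in\{\pm1\}^N$, minus $k$. It suffices to decide, for each $k$, whether $P$ has a zero.

The indicator that a clause is violated is a product of at most three factors $(1\pm s_i)/2$. Hence
$$P(s)=\sum_{|T|\le3}c_T\prod_{i\in T}s_i,\qquad\sum_{T\ne\emptyset}|c_T|\le K.$$
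Choose $R=160K$, $B=\lfloor(\log_2N)^2\rfloor-1$ and $b=\lceil N/B\rceil$. In (6), use
$$C=\sum_{T\ne\emptyset}\frac{c_T}{\sum_{j\in T}D_j^{-2}}\ t^{3-|T|}\prod_{i\in T}\xi_i.$$
Put $\lambda_{T,i}=D_i^{-2}/\sum_{j\in T}D_j^{-2}$. These weights are positive and sum to one over $i\in T$. Since $\Gamma_i=D_i^{-2}\partial_{\xi_i}C$,
$$\hat P(s):=c_\emptyset+(p^s)^T\Gamma(\xi^s,1)=c_\emptyset+\sum_{T\ne\emptyset}c_T\sum_{i\in T}\lambda_{T,i}\,p_i^s\prod_{j\in T\setminus\{i\}}\xi_j^s.$$
By Lemma 5.1(a), each product $p_i^s\prod_j\xi_j^s$ differs from $\prod_{j\in T}s_j$ by at most $(1+10/R)^3-1\le40/R$. Therefore
$$|\hat P(s)-P(s)|\le40K/R=\tfrac14.\tag{12}$$

**Step 2: The bilevel instances.** Let $\mathcal V=R^{-b}\mathbb Z\cap[-2N,2N]$. We build one instance for each $\gamma\in\mathcal V$. Put
$$\ell_0=\mathbf 1^T\xi-\gamma t+c_\emptyset t^2,\qquad\ell_l=\tau_l\quad(1\le l\le B).$$
Add follower variables $a_l,\bar a_l\ge0$, and set
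$$f=f_0+\kappa\sum_{l=0}^B\psi(a_l,\bar a_l,\ell_l),\qquad\kappa=\Big(12\sum_{l=0}^B\|\nabla_u\ell_l\|^2\Big)^{-1}.$$
By (4), the Hessian form of $\psi(a_l,\bar a_l,\ell_l)$ in the follower's variables is at least
$$\tfrac12(\delta a_l^2+\delta\bar a_l^2)-3(\nabla_u\ell_l\,\delta u)^2.$$
Together with (7), this shows that $f$ is strongly convex for small $|t|$. So $\mathcal H1$–$\mathcal H5$ hold at the origin.

For every $(u,z,y)$, the minimum of the added terms is zero. Hence the solution $(u,z)$ is unchanged, and $a_l+\bar a_l=|\ell_l|$. With $W=2NR^b$, define
$$F=a_0+\bar a_0+W\sum_{l=1}^B(a_l+\bar a_l)-\tfrac12t^2.$$
Then
$$\tilde F=|\ell_0|+W\sum_{l=1}^B|\tau_l|-\tfrac12t^2.$$

**Step 3: The second-order condition.** We have
$$\tilde F'(d)=|\mathbf 1^T\xi'-\gamma d_t|+W\sum_l|\tau_l'|\ge0.$$
By Lemma 5.1(b), the nonzero critical directions are exactly the positive multiples of those $d^s$ with $\varphi(s)=\gamma$. For such a direction, the terms in $w_t$ cancel, and (10) gives
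$$\tilde F''(d^s,w)=\Big|\hat P(s)-\sum_ip_i^s\,\tau''_{l(i)}/D_i\Big|+W\sum_l|\tau_l''|-\tfrac12.$$
Now $\sum_i|p_i^s|/D_i\le W$, and $\tau''=0$ is attainable by Lemma 5.1(c). Hence
$$\min_w\tilde F''(d^s,w)=|\hat P(s)|-\tfrac12.$$
Since $P$ takes integer values, (12) shows that this minimum is at most $-1/4$ if $P(s)=0$, and at least $1/4$ otherwise.

There are finitely many critical rays, and $\tilde F''(\lambda d,\lambda^2w)=\lambda^2\tilde F''(d,w)$ for $\lambda>0$. So SOSC fails exactly when some $s$ satisfies both $\varphi(s)=\gamma$ and $P(s)=0$. Every $\varphi(s)$ lies in $\mathcal V$. Therefore $P$ has a zero if and only if SOSC fails for at least one $\gamma\in\mathcal V$.

**Step 4: Running time.** Each instance has
$$q=N+2(B+1)=N+O(\log^2N),\qquad m=B+1\le(\log_2q)^2.$$
Since $b\log R=O(N/\log N)$, its input can be written in time polynomial in $N$. The number of instances is
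$$(K+1)|\mathcal V|\le(K+1)(4NR^b+1)=2^{O(N/\log N)}.$$
Running the assumed algorithm on all of them takes time $(2-\delta)^N2^{o(N)}$. □

**Remark 5.1** In the reductions for Theorems 4.1 and 5.1, every instance that violates SOSC has $v<0$, so its reference point is not a local minimizer. These lower bounds therefore also apply to deciding local optimality, and to checking the necessary condition $\tilde F'\ge0$, $v\ge0$.

## 6 Conclusion

For bilevel problems without upper-level constraints that satisfy $\mathcal H1$–$\mathcal H5$, the test of [1] can be reduced to at most $2^q$ subproblems, and this list cannot be shortened in general. With one leader variable, a fixed number of convex programs replaces the enumeration. With two, verification is already coNP-complete.

For $m\le(\log_2q)^2$, the base $2$ is optimal among all algorithms, conditionally on the hardness of MAX-3-SAT. The proof uses a slowly growing number of leader variables. The best base for arbitrary algorithms at a fixed $m\ge2$ is not determined here.
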